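# Convex Adversarial Training of One-hidden-layer ReLU Networks Loses a Factor of $n$ in the Robustness Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training of a one-hidden-layer ReLU network admits a convex upper bound, obtained by requiring each neuron to keep its activation on each perturbation ball. We determine how much robustness this requirement gives up. For $n$ points with class separation $\delta$, unrestricted networks fit the data robustly at every radius below $\delta/2$. We prove that the worst-case threshold for the convex program under $\ell_2$ attacks is $\Theta(\delta/n)$, with absolute constants, in every dimension $d\ge2$. The same order holds for every norm in fixed dimension. Uniformly over all norms and dimensions, including $\ell_\infty$, it holds up to a factor of $\log n$. On the worst datasets the convex program returns the zero network above this scale, and a nearly linear loss also occurs on random samples. Finally, we show that $O(n\log n)$ sampled activation patterns achieve the optimal order in $n$.

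## 1 Introduction

Neural networks can be misled by small changes to their inputs, which limits their use where safety matters. A standard defense is adversarial training, which minimizes the largest loss over a ball around each training point (Madry et al., 2018). The resulting minimax problem is non-convex, even with one hidden layer.

A convex substitute can be solved globally, but it helps only if its feasible set still contains a robust classifier. This work asks the following question about the convex formulation of Bai et al. (2021). *If some network fits a dataset robustly at a given radius, at what radius is the convex program guaranteed to do so?*

### 1.1 Related work and overview

Pilanci and Ergen (2020) rewrote standard training as a convex program over activation patterns. Bai et al. (2021) made its constraints robust and proved that the result bounds the adversarial objective from above. The formulation was later extended to other losses and architectures (Bai et al., 2022) and implemented at scale by Kuelbs et al. (2024), who also obtained an exact program for polynomial activations. We know of no previous bound on the radius lost by the ReLU program.

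The robust constraints impose the "ReLU stability" that Xiao et al. (2019) and Croce et al. (2019) encourage through regularization. Leino (2023) showed that certificates of this kind cannot recover the full robust region. Mirman et al. (2021) proved that interval arithmetic certifies only a radius $O(\delta/n)$ for one-hidden-layer networks on $n$ alternating points of a line. Their obstruction is different, since the convex program loses nothing in one dimension.

Work on robust memorization bounds network size without requiring stability (Egosi et al., 2025; Kim et al., 2025). One memorization technique does produce stable networks, namely projecting all the data onto a line (Park et al., 2021). It must keep about $n^2$ pairs apart, and it guarantees an $\ell_2$ radius of order $\delta/(n^2\sqrt d)$. We obtain the optimal order $\delta/n$.

Our main tool is a geometric theorem. Given $n$ Euclidean balls of radius $\epsilon$ and any nonempty subset of their centers, some hyperplane misses all the balls and cuts off a nonempty part of that subset with diameter $O(n\epsilon)$. Up to the constant, this strengthens the equal-radius case of the covering theorem of Goodman and Goodman (1945). Its proof combines the plank theorem of Ball (1991) with an extremal choice in the spirit of Bang (1951).

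Section 3 gives the guarantees, Section 4 the matching examples, and Section 5 a program of polynomial size.

## 2 Background

### 2.1 Notations

The data are $x_1,\dots,x_n\in\mathbb R^d$, the rows of $X$, with labels $y_k\in\{-1,1\}$. Both labels occur. Perturbations are measured in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$ and closed balls $B(x,r)$. We write $[n]=\{1,\dots,n\}$. The class separation is
$$\delta=\min_{y_k\ne y_l}\|x_k-x_l\|>0 .$$
Points with equal labels may be arbitrarily close, and no bound on the diameter of the data is assumed.

A network of arbitrary width $m$ and its robust hinge loss are
$$f(x)=\sum_{j=1}^m\alpha_j(u_j^\top x+b_j)_+,\qquad L_\epsilon(f)=\frac1n\sum_{k=1}^n\max_{x\in B(x_k,\epsilon)}\big(1-y_kf(x)\big)_+ .$$
The network *fits at radius $\epsilon$* if $y_kf>0$ on $B(x_k,\epsilon)$ for every $k$. It is *$\epsilon$-stable* if
$$|u_j^\top x_k+b_j|\ge\epsilon\|u_j\|_*\quad\text{for all }j,k,$$
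that is, if no pre-activation takes both signs on one ball. The *pattern* of a neuron is the 0/1 matrix $\mathrm{diag}([Xu_j+b_j\mathbf 1\ge0])$.

### 2.2 Convex adversarial training

The adversarial training problem has value
$$p^\star_{\rm adv}(\epsilon,\beta)=\inf_f\ L_\epsilon(f)+\frac\beta2\sum_j\big(\|u_j\|_2^2+b_j^2+\alpha_j^2\big).\tag{1}$$
Let $\bar X$ have rows $\bar x_k=(x_k,1)$, and let $v'$ denote the first $d$ coordinates of $v\in\mathbb R^{d+1}$. For 0/1 diagonal matrices $D_1,\dots,D_P$ with diagonal entries $d_{ik}$, the hinge loss program of Bai et al. (2021) is
$$\begin{aligned}\min_{(v_i,w_i)_{i=1}^P}\ &\frac1n\sum_{k}\Big(1-y_k\sum_i d_{ik}\bar x_k^\top(v_i-w_i)+\epsilon\Big\|\sum_i d_{ik}(v_i'-w_i')\Big\|_*\Big)_++\beta\sum_i\big(\|v_i\|_2+\|w_i\|_2\big)\\ \text{s.t. }\ &(2D_i-I_n)\bar Xv_i\ge\epsilon\|v_i'\|_*,\quad(2D_i-I_n)\bar Xw_i\ge\epsilon\|w_i'\|_*,\quad\forall i\in[P].\end{aligned}\tag{2}$$
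The column of ones supplies the biases and is not attacked. Let $p^\star_{\rm cvx}(\epsilon,\beta)$ be the value of (2) when the list contains every pattern. We define
$$\epsilon_{\rm adv}=\sup\{\epsilon:\lim_{\beta\to0}p^\star_{\rm adv}=0\},\qquad\epsilon_{\rm cvx}=\sup\{\epsilon:\lim_{\beta\to0}p^\star_{\rm cvx}=0\},\qquad\Gamma=\frac{\epsilon_{\rm adv}}{\epsilon_{\rm cvx}} .$$

**Lemma 1.**

(a) *The value $p^\star_{\rm cvx}$ is the infimum in (1) over $\epsilon$-stable networks. For any list, an $\epsilon$-stable network $f$ whose patterns belong to the list gives a feasible point of (2) with objective at most $L_\epsilon(f)+\beta\sum_j|\alpha_j|\,\|(u_j,b_j)\|_2$.*

(b) *If an $\epsilon$-stable network fits at radius $\epsilon$, then $p^\star_{\rm cvx}=O(\beta)$, and for small $\beta$ every solution of (2) gives a network that fits. Otherwise $p^\star_{\rm cvx}\ge1/n$ for all $\beta$.*

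(c) *It holds that $\epsilon_{\rm adv}=\delta/2$.*

The proof is in Appendix A.1. For $d=1$ we have $\Gamma=1$, because all breakpoints can be placed in the gaps between oppositely labeled intervals. For $d\ge2$, a hyperplane that separates two nearby balls may run into a distant third ball.

### 2.3 The plank theorem

We place hyperplanes using the following result.

**Theorem 2** (Ball, 1991). *Let $\lambda_1,\dots,\lambda_N$ be nonzero linear functionals on a finite-dimensional normed space. Let $m_i\in\mathbb R$ and $\omega_i\ge0$ satisfy $\sum_i\omega_i/\|\lambda_i\|\le1$. Then some point $z$ of the closed unit ball has $|\lambda_i(z)-m_i|\ge\omega_i$ for all $i$.*

## 3 Guaranteed Radius of the Convex Program

Call the dual norm *$\kappa$-smooth* if
$$\|u+w\|_*^2+\|u-w\|_*^2\le2\|u\|_*^2+2\kappa\|w\|_*^2\quad\text{for all }u,w.$$
Euclidean norms have $\kappa=1$. For $\ell_p$ attacks with $1<p\le2$, one can take $\kappa=1/(p-1)$ (Ball et al., 1994).

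**Theorem 3.** *The following bounds hold for every dataset.*

(a) *If the dual norm is $\kappa$-smooth, then $\Gamma\le900\kappa n$.*

(b) *For every norm, $\Gamma\le n\min\{16\ln n,\ 900\sqrt d\}$.*

*These bounds are achieved by stable networks of width at most $4n$.*

The proof is in Appendix A.2. It repeatedly isolates a group of equally labeled points and removes it, following the sequential learning scheme of Marchand et al. (1990). The difficulty is that removed points remain obstacles, since every later hyperplane must still miss their balls. The next theorem overcomes this.

**Theorem 4.** *Let the dual norm be $\kappa$-smooth, let $T\subseteq\{x_1,\dots,x_n\}$ be nonempty, and let $r>0$. There are a point $z_0\in T$ and an affine function $h$ such that*

1. *$|h(x_k)|\ge\dfrac{r}{1800\kappa n}\|\nabla h\|_*$ for all $k\in[n]$;*
2. *$h(z_0)>0$, and $h(z)<0$ for every $z\in T$ with $\|z-z_0\|\ge r$.*

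The proof is in Appendix A.3. Informally, a hyperplane cutting off a sharp corner of $\mathrm{conv}\,T$ has much room to move, whereas one near a flat part has little. We find a corner where the obstacles, weighted by inverse distance, are few compared with that room.

For general norms, we isolate a group between two parallel hyperplanes instead.

**Lemma 5.** *For any norm, let $T$ and $r$ be as above, and put $\epsilon_0=r/(32n\ln n)$. There are $z_0\in T$, $t>0$ and $u$ with $\|u\|_*\le1$ such that*

1. *every $u^\top(x_k-z_0)$, $k\in[n]$, is at distance at least $\epsilon_0$ from both $t$ and $-t$;*
2. *$|u^\top(z-z_0)|\ge t$ for every $z\in T$ with $\|z-z_0\|\ge r$.*

The proof is in Appendix A.4.

## 4 Collapse of the Convex Program

The linear loss cannot be avoided, and the failure need not be confined to a few training points.

**Theorem 6.** *Let $d\ge2$, fix any norm, and let $n$ be a multiple of $4$. There is a dataset with $\delta=1$ such that, for every $\epsilon>8/n$ and $\beta>0$, the only solution of (2) is zero and $p^\star_{\rm cvx}=1$.*

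The proof is in Appendix A.5. On this dataset, $p^\star_{\rm cvx}/p^\star_{\rm adv}\to\infty$ as $\beta\to0$ for every $\epsilon\in(8/n,1/2)$. Repeating up to three points handles the other values of $n$, and we obtain the answer to our question.

**Corollary 6.1.** *For $d\ge2$ and $n\ge4$, let $\Gamma_{n,d}$ be the supremum of $\Gamma$ over datasets of size $n$ in $\mathbb R^d$. Under $\ell_2$ attacks,*
$$\frac{n-3}{16}\le\Gamma_{n,d}\le900\,n .$$
*Under any norm, and in particular under $\ell_\infty$ attacks,*
$$\frac{n-3}{16}\le\Gamma_{n,d}\le n\min\{16\ln n,\ 900\sqrt d\}.$$

A nearly linear loss also occurs whenever one class bends around the other.

**Theorem 7.** *Draw the labeled points independently from a fixed distribution. Suppose that the negative class has positive probability and a density bounded away from zero on a connected open set $U$. Suppose also that the positive class gives positive probability to $\mathrm{conv}\,U$. Then there is a constant $C$, depending on the distribution and the norm, such that $\epsilon_{\rm cvx}\le C\ln n/n$ with probability tending to one.*

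The proof is in Appendix A.6. An example is a disk of positive points surrounded by a separated annulus of negative points. There $\epsilon_{\rm adv}$ stays above a constant, while $\epsilon_{\rm cvx}$ lies between $c/n$ and $C\ln n/n$. At any fixed radius, collecting enough data therefore prevents the convex program from fitting them.

## 5 Practical Algorithm with the Optimal Order

The full list of patterns can be exponentially long, and the proof of Theorem 3 does not control the weights. Both issues can be removed at a price depending on the dimension. Like Bai et al. (2021), we sample Gaussian directions, but we keep every threshold in each direction.

> **Algorithm 1** Convex adversarial training with threshold patterns
>
> 1. Draw $g_1,\dots,g_S\sim\mathcal N(0,I_d)$ independently.
> 2. List the matrices $\mathrm{diag}([Xg_s\ge x_k^\top g_s])$ for $s\in[S]$ and $k\in[n]$.
> 3. Solve (2) with this list and return $f(x)=\sum_i\big[(\bar x^\top v_i)_+-(\bar x^\top w_i)_+\big]$, where $\bar x=(x,1)$.

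Let $\delta_2$ be the Euclidean class separation, let $R=\max_k\|x_k\|_2$, and let $A=\mathbb E\|g_1\|_*$.

**Theorem 8.** *Suppose that $\epsilon\le2^{-16}\delta_2/(nA)$ and $S\ge32\ln(n/\xi)$, where $0<\xi<1$. With probability at least $1-\xi$, the program in Algorithm 1 has value at most*
$$C\beta\,n^2\sqrt d\,(1+R)/\delta_2$$
*for every $\beta>0$, where $C$ is an absolute constant. When this bound is below $1/n$, the returned network fits at radius $\epsilon$.*

The proof is in Appendix A.7. The guaranteed radius has order $\delta/(n\sqrt d)$ for $\ell_2$ attacks and at least order $\delta/(nd)$ for $\ell_\infty$ attacks. By Theorem 6, no list of patterns improves the worst-case dependence on $n$.

## 6 Conclusion

We measured the cost of convex adversarial training by the radius at which it can still fit the data.

First, the worst-case loss is a factor $\Theta(n)$, for Euclidean attacks uniformly in $d\ge2$ and for every norm in each fixed $d\ge2$. The loss comes from the stability constraints, so neither more neurons nor more patterns reduce it.

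Second, a program with $O(n\log n)$ patterns attains this order in fixed dimension.

For $\ell_\infty$ attacks in growing dimension, our bounds differ by a factor of order $\min\{\log n,\sqrt d\}$. We do not know whether this factor is necessary. We have not optimized the numerical constants.

## A Appendix

### A.1 Proof of Lemma 1

(a) The constraint on $v_i$ says that $(\bar x^\top v_i)_+=d_{ik}\bar x^\top v_i$ on $B(x_k,\epsilon)$ for all $k$, and likewise for $w_i$. A feasible point thus gives the $\epsilon$-stable network $f=\sum_i[(\bar x^\top v_i)_+-(\bar x^\top w_i)_+]$. This network is affine on each ball, so the first term of (2) equals $L_\epsilon(f)$. After each neuron is rescaled so that $|\alpha_j|=\|(u_j,b_j)\|_2$, the two regularizers agree.

Conversely, take an $\epsilon$-stable network. Let $v_i$ be the sum of $|\alpha_j|(u_j,b_j)$ over the neurons with pattern $D_i$ and $\alpha_j>0$. Define $w_i$ likewise for $\alpha_j<0$. The constraints describe convex cones, so this point is feasible, and its loss is $L_\epsilon(f)$. Its regularizer is at most $\beta\sum_j|\alpha_j|\|(u_j,b_j)\|_2$, which is at most the regularizer in (1).

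(b) By compactness, a network that fits has a multiple with zero loss. A network that does not fit has $L_\epsilon\ge1/n$. Both claims now follow from (a).

(c) For $\epsilon<\delta/2$, the positive and negative balls form disjoint compact sets, and universal approximation (Leshno et al., 1993) gives a network that fits. For $\epsilon\ge\delta/2$, two oppositely labeled balls meet. The argument of (b) finishes the proof. ∎

### A.2 Proof of Theorem 3

Suppose that every nonempty $T\subseteq\{x_1,\dots,x_n\}$ has the following property.

> (P) There are a nonempty set $C\subseteq T$ of equally labeled points and an $\epsilon$-stable network $G$ of width at most $4$ such that $G>0$ on the $\epsilon$-balls around $C$ and $G=0$ on those around $T\setminus C$.

Let $T_1$ be the whole dataset. Apply (P) to $T_i$ to obtain $C_i$ and $G_i$, and put $T_{i+1}=T_i\setminus C_i$. The process ends after at most $n$ steps.

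Consider $f=\sum_i\alpha_iG_i$. On the balls around $C_i$, all earlier terms vanish and $G_i$ has a positive minimum. Choose the coefficients from last to first, giving $\alpha_i$ the sign of the label of $C_i$ and a magnitude large enough to dominate the later terms on those balls. Then $f$ is $\epsilon$-stable, fits at radius $\epsilon$, and has width at most $4n$. By Lemma 1, it remains to verify (P).

(a) Let $\epsilon<\delta/(1800\kappa n)$ and apply Theorem 4 with $r=\delta$. The function $h$ has a constant nonzero sign on each $\epsilon$-ball. The set $C=\{z\in T:h(z)>0\}$ contains $z_0$, and its points are at distance less than $\delta$ from $z_0$, so they share its label. Thus (P) holds with $G=(h)_+$, and $\Gamma\le900\kappa n$.

(b) Let $\epsilon<\epsilon_0=\delta/(32n\ln n)$ and apply Lemma 5 with $r=\delta$. Put $\zeta=\epsilon_0-\epsilon$, $s(x)=u^\top(x-z_0)$ and
$$G=(s+t+\zeta)_+-(s+t)_+-(s-t)_++(s-t-\zeta)_+ .$$
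Each $s(x_k)$ is at distance at least $\epsilon$ from all four breakpoints, so $G$ is $\epsilon$-stable. On $B(x_k,\epsilon)$, it equals $\zeta$ if $|s(x_k)|<t$ and zero otherwise. The set $C=\{z\in T:|s(z)|<t\}$ contains $z_0$ and has one label. Hence (P) holds and $\Gamma\le16n\ln n$.

Finally, John's theorem gives a Euclidean norm $|\cdot|$ with $\|x\|\le|x|\le\sqrt d\|x\|$. The separation in this norm is at least $\delta$, and its balls of radius $\sqrt d\,\epsilon$ contain the original $\epsilon$-balls. Part (a) for $|\cdot|$ gives $\Gamma\le900\sqrt d\,n$. ∎

### A.3 Proof of Theorem 4

**Step 1: choosing a direction.** For $k\in[n]$, define
$$N_k(z)=\|z-x_k\|+r,\qquad a_k(z)=\frac{z-x_k}{N_k(z)},\qquad\phi_k(v)=\max_{z\in T}v^\top a_k(z),\qquad\psi_k=(\phi_k)_+ .$$
Both $\phi_k$ and $\psi_k$ are convex, positively homogeneous and at most $\|v\|_*$. Let $u$ maximize $\Phi=\sum_k(\phi_k+\psi_k)$ on the sphere $\|v\|_*=1$. Since $\Phi(v)+\Phi(-v)\ge0$, we have $0\le\Phi(u)\le2n$.

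For a convex function $\phi$, write $\Delta_w\phi=\phi(u+w)+\phi(u-w)-2\phi(u)\ge0$. Homogeneity, the inequality $s\le(1+s^2)/2$ and smoothness give
$$\sum_k(\Delta_w\phi_k+\Delta_w\psi_k)\le\Phi(u)\big(\|u+w\|_*+\|u-w\|_*-2\big)\le2\kappa n\|w\|_*^2\quad\text{for all }w.\tag{3}$$

Let $z_0$ maximize $u^\top z$ over $T$, and let $F=\{z\in T:\|z-z_0\|\ge r\}$. If $F$ is empty, take $h\equiv1$. Otherwise set
$$\theta=\min_{z\in F}\frac{u^\top(z_0-z)}{\|z_0-z\|}\in[0,1].$$
Let $z_1$ attain this minimum, and put $\rho=\|z_1-z_0\|\ge r$. Choose $e$ with $\|e\|_*=1$ and $e^\top(z_1-z_0)=\rho$.

We claim that $\theta>0$. Let $x_{k_0}=z_0$. Then $\phi_{k_0}\ge0$ everywhere and $\phi_{k_0}(u)=0$. If $\theta=0$, then for $s>0$ we have $\Delta_{se}\phi_{k_0}\ge s\rho/(\rho+r)\ge s/2$. This contradicts (3) for small $s$.

**Step 2: counting the obstacles.** Abbreviate $N_k=N_k(z_0)$, and let
$$J=\{k:|u^\top(x_k-z_0)|\le\theta N_k\},\qquad w=30\theta e .$$
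We will show that
$$\Delta_w\phi_k+\Delta_w\psi_k\ge\frac{5\theta r}{N_k}\qquad\text{for every }k\in J.\tag{4}$$
Fix $k\in J$ and put $c=u^\top a_k(z_0)$, so that $|c|\le\theta$. We use
$$a_k(z)-a_k(z_0)=\frac{(z-z_0)+\big(N_k-N_k(z)\big)a_k(z_0)}{N_k(z)},\qquad|N_k-N_k(z)|\le\|z-z_0\|.\tag{5}$$
It follows that
$$u^\top a_k(z)-c\le\frac{u^\top(z-z_0)+\theta\|z-z_0\|}{N_k(z)} .$$
For $z\in F$, the numerator is at most zero. For $z\in T\setminus F$, it is at most $\theta r$, and $N_k(z)\ge\max\{r,N_k-r\}\ge N_k/2$. Therefore
$$\phi_k(u)\le c+\theta\min\{1,2r/N_k\}.\tag{6}$$

*Case 1: $|e^\top a_k(z_0)|\ge1/3$.* One of the two values $\psi_k(u\pm w)$ is at least $c+10\theta$, and the other is nonnegative. By (6) and $c+\theta\ge0$, we have $\psi_k(u)\le c+\theta$. Hence $\Delta_w\psi_k\ge8\theta-c\ge7\theta$, which implies (4) because $r\le N_k$.

*Case 2: $|e^\top a_k(z_0)|<1/3$.* Applying (5) at $z_1$ gives
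$$w^\top\big(a_k(z_1)-a_k(z_0)\big)\ge\frac{20\theta\rho}{N_k(z_1)},\qquad u^\top a_k(z_1)\ge c-\frac{2\theta\rho}{N_k(z_1)} .$$
Moreover,
$$\frac{\rho}{N_k(z_1)}\ge\frac{\rho}{N_k+\rho}\ge\frac r{N_k+r}\ge\frac r{2N_k}.$$
Together with (6), these inequalities yield
$$\Delta_w\phi_k\ge(u+w)^\top a_k(z_1)+(u-w)^\top a_k(z_0)-2\phi_k(u)\ge\frac{18\theta\rho}{N_k(z_1)}-\frac{4\theta r}{N_k}\ge\frac{5\theta r}{N_k}.$$

This proves (4). Summing over $J$ and using (3), we obtain
$$\sum_{k\in J}\frac1{N_k}\le\frac{360\kappa n\theta}{r}.\tag{7}$$
Since $k_0\in J$ and $N_{k_0}=r$, it also follows that $\theta\ge1/(360\kappa n)$.

**Step 3: avoiding the obstacles.** Consider the functions
$$h(x)=(u+v)^\top(x-z_0)+\frac{\theta r}4+s,\qquad\|v\|_*\le\frac\theta4,\quad|s|\le\frac{\theta r}4 .$$
The allowed pairs $(v,s)$ form the unit ball of a norm on $\mathbb R^{d+1}$. For this norm, the functional $(v,s)\mapsto v^\top(x_k-z_0)+s$ has norm $\theta N_k/4$.

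Put $\omega=r/(1440\kappa n)$. By (7), $\sum_{k\in J}4\omega/(\theta N_k)\le1$. Theorem 2 therefore gives an allowed pair with $|h(x_k)|\ge\omega$ for all $k\in J$. For $k\notin J$, we have
$$|h(x_k)|\ge\theta N_k-\frac\theta4\|x_k-z_0\|-\frac{\theta r}2\ge\frac{\theta r}2\ge\omega .$$
Since $\|u+v\|_*\le5/4$, the first assertion follows.

The value $h(z_0)=\theta r/4+s$ is nonnegative and has absolute value at least $\omega$, so it is positive. For $z\in F$, we have $h(z)\le-\frac34\theta\|z-z_0\|+\frac12\theta r<0$. ∎

### A.4 Proof of Lemma 5

We select balls as in Cartan's lemma. Put $\sigma=r/(8n)=4\epsilon_0\ln n\ge\epsilon_0$. For $z\in T$, let $i(z)$ be the largest $i\in[n]$ such that $B(z,i\sigma)$ contains at least $i$ data points, counted with multiplicity. The value $i=1$ always qualifies. Let $z_0$ minimize $i(z)$, and put $i_0=i(z_0)$ and $t=2i_0\sigma$.

Order the data by distance from $z_0$. Then
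$$\|x_k-z_0\|\le i_0\sigma\quad(k\le i_0),\qquad\|x_k-z_0\|>k\sigma\quad(k>i_0).$$
For $k\le i_0$, the first assertion holds for every $u$ with $\|u\|_*\le1$. For each $k>i_0$, we impose the two conditions
$$|u^\top(x_k-z_0)-t|\ge\epsilon_0,\qquad|u^\top(x_k-z_0)+t|\ge\epsilon_0.\tag{8}$$
Their total contribution to the sum in Theorem 2 is at most $2\sum_{k=2}^n\epsilon_0/(k\sigma)\le1/2$.

Let $F=\{z\in T:\|z-z_0\|\ge r\}$. Go through the balls $B(z,i(z)\sigma)$, $z\in F$, in order of decreasing radius, and keep each ball that is disjoint from those already kept. Let $Q$ be the set of kept centers. Every $z\in F$ is within $2i(q)\sigma$ of some $q\in Q$, and disjointness gives $\sum_{q\in Q}i(q)\le n$. We also impose
$$|u^\top(q-z_0)|\ge4i(q)\sigma\qquad(q\in Q).\tag{9}$$
These conditions contribute at most $4n\sigma/r=1/2$.

Theorem 2 now gives $u$ with $\|u\|_*\le1$ satisfying (8) and (9). For $z\in F$ and the corresponding $q$, we get $|u^\top(z-z_0)|\ge2i(q)\sigma\ge t$, by the minimality of $i_0$. ∎

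### A.5 Proof of Theorem 6

Take a two-dimensional subspace. Its unit circle has length at most $8$ in the given norm (Gołąb, 1932). Place $n/2$ negative points on this circle at equal arc length spacing. Since $n/2$ is even, they come in antipodal pairs. Place $n/2$ positive points at the origin. Then $\delta=1$.

Let $\epsilon>8/n$, and let $h(x)=u^\top x+b$ be an $\epsilon$-stable pre-activation with $u\ne0$. At consecutive negative points, its values differ by at most $(16/n)\|u\|_*<2\epsilon\|u\|_*$. Each has absolute value at least $\epsilon\|u\|_*$, so their signs agree. Hence $h$ has one sign on all negative points, and the same sign at their mean, the origin.

Every $\epsilon$-stable network $f$ therefore agrees with an affine function on the data. The two classes have equal sizes and equal means, so
$$L_\epsilon(f)\ge\frac1n\sum_k\big(1-y_kf(x_k)\big)=1 .$$
The zero point of (2) has objective $1$, and every other feasible point pays a positive regularizer in addition. ∎

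### A.6 Proof of Theorem 7

Choose $z\in\mathrm{conv}\,U$ in the support of the positive class. Since $U$ is open, $z$ is interior to the convex hull of finitely many points $z_1,\dots,z_M\in U$. Join these points by a path $\Pi\subset U$. Choose $\rho>0$ with
$$B(z,2\rho)\subset\mathrm{conv}\{z_i\},\qquad\Pi+B(0,2\rho)\subset U,$$
and put $W=\Pi+B(0,\rho)$.

With probability tending to one, the sample contains a positive point $z'\in B(z,\rho)$ and negative points $z_i'\in B(z_i,\rho)$. For every $u$,
$$\max_iu^\top z_i'\ge u^\top z+\rho\|u\|_*\ge u^\top z',$$
so $z'\in\mathrm{conv}\{z_i'\}$.

Suppose that a nonconstant affine function $h$ vanishes at some $x\in W$, and let $\epsilon\le\rho$. The slab $\{|h|<\epsilon\|\nabla h\|_*\}$ contains at least a fraction $\epsilon/\rho$ of the volume of $B(x,\rho)\subset U$. Indeed, by Brunn's theorem, the parallel sections of a symmetric convex body do not grow in volume away from its center. The slab thus has probability at least $c\epsilon$, with $c>0$ independent of $h$ and $\epsilon$.

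Slabs have finite VC dimension. By the ε-net theorem (Haussler and Welzl, 1987), there is a constant $C'$ such that, with probability tending to one, every slab of probability at least $C'\ln n/n$ contains a sample point. Take $\epsilon=C'\ln n/(cn)$. On this event, no nonconstant $\epsilon$-stable pre-activation vanishes on the connected set $W$.

Every $\epsilon$-stable network is then affine on $\mathrm{conv}\{z_i'\}$. It cannot be negative at all the $z_i'$ and positive at $z'$. Lemma 1 gives $\epsilon_{\rm cvx}\le\epsilon$. ∎

### A.7 Proof of Theorem 8

We first adapt the covering proof of the Hardy–Littlewood maximal inequality to Gaussian projections.

**Lemma 9.** *Let $e_1,\dots,e_N$ be Euclidean unit vectors, let $g\sim\mathcal N(0,I_d)$, and let $\gamma>0$. Then*
$$\mathbb P\big\{\exists\, i\in[N]:\ |g^\top e_l|\le i\gamma\text{ for at least }i\text{ indices }l\big\}\le64N\gamma .$$

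*Proof.* Write $g=g'\cos\varphi+g''\sin\varphi$, where $g',g''$ are standard Gaussian vectors, $\varphi$ is uniform on $[0,\pi)$, and all three are independent. Condition on $g',g''$. Then
$$|g^\top e_l|=R_l|\sin(\varphi-\varphi_l)|\ge\tfrac2\pi R_l\,\mathrm{dist}(\varphi,\varphi_l)$$
for suitable $\varphi_l$, where $R_l^2=(e_l^\top g')^2+(e_l^\top g'')^2$ and distance is measured on $\mathbb R/\pi\mathbb Z$.

Let $I_0=\{l:R_l>1\}$ and $I_s=\{l:2^{-s}<R_l\le2^{1-s}\}$ for $s\ge1$. Since $\mathbb P\{R_l\le a\}\le a^2/2$, we have $\mathbb E|I_s|\le2N4^{-s}$ for all $s\ge0$.

Suppose that the event holds for some $i$. As $\sum_s2^{-s/2}<4$, some $I_s$ contains $j\ge2^{-s/2}i/4$ of the indices in question. Each of them satisfies
$$\mathrm{dist}(\varphi,\varphi_l)<\tfrac\pi22^si\gamma\le2\pi2^{3s/2}\gamma j .$$
Thus $\varphi$ lies in an open arc whose length is at most $4\pi2^{3s/2}\gamma$ times the number of points $\varphi_l$, $l\in I_s$, that it contains.

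Any compact subset of the union of such arcs has a finite subcover in which no point is covered more than twice. The union therefore has length at most $8\pi2^{3s/2}\gamma|I_s|$. Dividing by $\pi$, taking expectations and summing over $s$ gives the bound $16N\gamma\sum_s2^{-s/2}\le64N\gamma$. ∎

We now prove the theorem. Put $\tau=\delta_2/(1024n)$. Call $g$ *good* if $\|g\|_*\le16A$ and $\|g\|_2\le4\sqrt d$. By Markov's inequality, this has probability at least $7/8$. For good $g$, we have $\epsilon\|g\|_*\le\tau/4$.

Sort the values $g^\top x_k$, and split them into blocks wherever consecutive values differ by more than $\tau$. Let $M$ be the number of blocks. Let $t_i$ be the largest value in block $i$, and let $\nu_i$ be its majority label, with ties resolved to $+1$. For good $g$, define
$$F_g(x)=\nu_1+\frac3\tau\sum_{i=1}^{M-1}(\nu_{i+1}-\nu_i)\Big[\big(g^\top x-t_i-\tfrac\tau3\big)_+-\big(g^\top x-t_i-\tfrac{2\tau}3\big)_+\Big].$$
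Otherwise let $F_g=0$.

For good $g$, every breakpoint is at distance at least $\tau/3$ from all the projected data. Hence $F_g$ is $\epsilon$-stable, and on each ball it equals the majority label of the corresponding block. Its patterns are threshold patterns of $g$, including the pattern $I_n$ of the constant neuron. Since $\tau\le R$, its weights satisfy
$$\sum_j|\alpha_j|\,\|(u_j,b_j)\|_2\le1+\frac{12n}{\tau}\big(4\sqrt d(1+R)+\tau\big)=O\big(n^2\sqrt d(1+R)/\delta_2\big).\tag{10}$$

Fix $k$, and suppose that its block has the wrong majority label. If the block contains $i$ points of the opposite label, then it has at most $2i$ points in total. Each of these $i$ points satisfies $|g^\top(x_l-x_k)|\le2i\tau$. Apply Lemma 9 to the normalized vectors $x_l-x_k$ with $y_l\ne y_k$, taking $\gamma=2\tau/\delta_2$. The probability of a wrong majority is at most $128n\tau/\delta_2=1/8$.

Thus $y_kF_g$ is constant on $B(x_k,\epsilon)$, takes a value in $\{-1,0,1\}$, and equals $1$ with probability at least $3/4$. Its mean is at least $1/2$. By Hoeffding's inequality and a union bound over $k$, the network
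$$f=\frac4S\sum_{s=1}^SF_{g_s}$$
has $L_\epsilon(f)=0$ with probability at least $1-ne^{-S/32}\ge1-\xi$. Lemma 1(a) and (10) give the bound on the optimal value. Any network with loss below $1/n$ fits, which proves the last claim. ∎
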